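# Stochastic Matching Bandits without an Optimization Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic matching bandit, a platform offers disjoint sets of agents to $K$ arms, and each arm chooses from its set by a multinomial logit (MNL) model with unknown parameters. The known no-regret algorithms solve an NP-hard assignment problem exactly. We determine how much revenue is lost by never solving it. When rewards vary smoothly with $d$-dimensional agent features, we give a polynomial-time learner with regret $\tilde O(dK\sqrt T+K^{1-2/d}T)$ against the exact optimum, even if the agents change every round. For $d\ge3$ and bounded set size, the optimal per-round cost of polynomial time is $\Theta(K^{1-2/d})$ unless NP = RP, with constants independent of $d$. For $d=2$ the cost is at most logarithmic in $K$. The main tool is a general rounding theorem, which also gives the sharp worst-case error of the Monge ansatz in discrete multi-marginal optimal transport in dimension $d\ge3$.

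## 1 Introduction

A ride-hailing platform can show each driver a few requests and let the driver accept one or decline them all. Kim and Oh (2025) formalized this as the *stochastic matching bandit* (SMB), in which requests are agents and drivers are arms. Their main obstacle is computational: even with known preferences, the best assignment is NP-hard to find.

They consider two remedies. The first is to optimize exactly, but at only $O(\log\log T)$ times. Each optimization may still take exponential time, and its answer can be reused only while the agents stay the same. The second is a constant-factor approximation, whose guarantee concedes a fixed share of the revenue in every round.

Both remedies treat the assignment problem as a black box. However, the agents have low-dimensional features, and in a large market most agents have close substitutes. This leads to the question we answer:

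*How much revenue must a platform lose if it never solves an NP-hard problem?*

We assume that each arm's reward has smoothness $\alpha\in[1,2]$ as a function of the agent's features. Constant and affine rewards have $\alpha=2$, and Lipschitz rewards have $\alpha=1$. No relation between different arms is assumed.

**Summary of Contributions.**

- **A sharp rate for planning.** For $d\ge3$ and bounded set size, a polynomial-time algorithm loses $O(K^{1-\alpha/d})$ in total over all $K$ arms (Theorem 5.2). Unless NP = RP, this is optimal up to a constant (Theorem 4.1). The loss per arm therefore vanishes when $d=o(\log K)$, and cannot vanish when $d=\Omega(\log K)$. The exponent $1-2/d$ is optimal even if all rewards equal one (Theorem 4.2).

- **The regret of polynomial-time learners.** In fixed dimension $d\ge3$ and for polynomial horizons, the optimal regret is $\tilde\Theta(K\sqrt T+K^{1-\alpha/d}T)$ (Corollary 6.3). Our learner allows new agents in every round. In that setting, even unlimited computation in half of the rounds does not improve the rate, unless NP $\subseteq$ P/poly (Theorem 4.3).

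- **A general rounding theorem.** Theorem 5.1 applies to any smooth valuations. As an application, we quantify the error of the Monge ansatz, a problem raised by Emami and Pass (2024) (Corollary 5.3).

## 2 Related Work

**Matching and MNL Bandits.** For fixed agents with feature rank $r$, Kim and Oh (2025) obtain regret $\tilde O(rK^{3/2}\sqrt T)$ with rare exact optimization, and $\tilde O(rK\sqrt T)$ with exact optimization in every round. Kim, Vojnović and Oh (2025) reduce oracle calls in general semi-bandits. With one arm, planning is tractable and the statistical problem is well studied (Agrawal et al., 2019; Lee and Oh, 2024; Zhang et al., 2026). Our learner combines the optimism of that literature with rank-breaking (Azari Soufiani et al., 2014). The new ingredient is the planner.

**Rounding and Large Markets.** Linear programming gives constant-factor guarantees for welfare maximization (Feige, 2009) and for related MNL problems (El Housni and Hennebelle, 2026). Shapley–Folkman bounds (Aubin and Ekeland, 1976) are additive, but they grow with the number of coupling constraints, which here is the number of agents.

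Grouping similar agents is classical in large games (Kaneko and Wooders, 1982) and in low-rank scheduling (Bhaskara et al., 2013). At a single scale $h$ it costs about $Kh+h^{-d}$, giving $K^{1-1/(d+1)}$. We round at many scales, using the iterated vertex rounding of Beck and Fiala (1981) and Karmarkar and Karp (1982). Our first hardness proof adapts a reduction of Lenstra, Shmoys and Tardos (1990).

**Optimal Transport.** Empirical transport costs with smooth ground cost converge at rate $n^{-2/d}$ for $d\ge5$ (Chizat et al., 2020; Manole and Niles-Weed, 2021; Hundrieser et al., 2022). These results are the closest in spirit to ours. They concern independent sampling and stop at $n^{-1/2}$, a barrier that our rounding passes. We also use the hierarchical transport of Dudley (1969), and the change of variables of Minty (1962) that McCann, Pass and Warren (2012) applied to transport plans. Emami and Pass (2024) showed that discrete multi-marginal problems with quadratic cost need not have Monge solutions.

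## 3 Problem Statement

There are $K$ arms with unknown parameters $\theta_k\in\mathbb R^d$. We take $d\ge2$, padding with a zero coordinate if needed. In each round $t\in[T]$, the learner sees at most $N$ agents, with features $x_n\in\mathbb R^d$ and rewards $w_{n,k}\in[0,1]$. These may depend on $t$ and on the past, which we suppress in the notation. The model of Kim and Oh (2025) is the case of *fixed agents*.

An *assignment* consists of disjoint sets of agents $S_1,\dots,S_K$, each of size at most $L$. Write $u_{n,k}=x_n^\top\theta_k$ and $v_{n,k}=e^{u_{n,k}}$. Arm $k$ independently accepts $n\in S_k$ with probability $v_{n,k}/(1+\sum_{m\in S_k}v_{m,k})$, and otherwise declines. The learner observes every choice. The revenue of arm $k$ is
$$R_k(S)=\frac{\sum_{n\in S}w_{n,k}v_{n,k}}{1+\sum_{n\in S}v_{n,k}}.$$

Let OPT be the largest total revenue of an assignment. The *loss* of an assignment is $\mathrm{OPT}-\sum_kR_k(S_k)$. The regret $\mathcal R(T)$ is the expected sum of the losses over $T$ rounds. A *planner* is a randomized algorithm that outputs an assignment when the parameters are known.

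Fix $\alpha\in[1,2]$. A real function $\varphi$ on the agents is *$\alpha$-regular* if each agent $n$ has a slope $\zeta_n$, with $\|\zeta_n\|\le1$, such that
$$\varphi(m)\ge\varphi(n)+\zeta_n^\top(x_m-x_n)-\|x_m-x_n\|^\alpha\qquad\text{for all }m.\tag{1}$$

**Assumption 3.1.** All $x_n$ and $\theta_k$ lie in the Euclidean unit ball, and $n\mapsto w_{n,k}$ is $\alpha$-regular for each $k$.

The norm bounds are those of Kim and Oh, and the condition on rewards is new. Convex 1-Lipschitz rewards are 2-regular, and so is $1-\|x-p_k\|^2/4$ for a driver at a point $p_k$ of the ball. Every 1-Lipschitz reward is 1-regular.

If both constants in (1) are $H\ge1$ instead of 1, the same proofs multiply the planning loss by $H^2$. This covers any reward matrix of bounded rank $\rho$, by appending $\rho$ coordinates to the features.

**Conventions.** The letters $c,C$ denote positive absolute constants unless stated otherwise. Slopes can be found by convex programming, so we treat them as given. Elementary functions and convex programs are evaluated to polynomially many bits, and we omit the resulting negligible errors.

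Our upper bounds use
$$J=1+\lfloor\log_2\min\{L,K\}\rfloor,\qquad h=(J/K)^{1/d}\le1,\qquad
\Gamma=\begin{cases}Kh^\alpha,&d\ge3,\\ Kh^\alpha\log_2(2K),&d=2.\end{cases}$$
Thus $\Gamma\ge1$, and $\Gamma=\Theta(K^{1-\alpha/d})$ when $d\ge3$ and $L$ is bounded.

## 4 The Cost of Hardness: A Curse of Dimension

We begin with what polynomial time cannot achieve. All instances below satisfy Assumption 3.1. The proofs are in Appendices A.1–A.3.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $L\ge2$, and let $d=d(K)\in[2,K]$ be computable in polynomial time. Unless NP = RP, no polynomial-time planner has expected loss at most $cK^{1-\alpha/d}$ on all instances with large $K$. This holds even if all $\theta_k=0$ and $N\le2K$.*

Taking $d=K$ shows that unrestricted rewards force a loss of $\Omega(K)$, so some assumption on the rewards is necessary. On the other hand, smoothness beyond $\alpha=2$ does not improve the exponent.

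**Theorem 4.2.** *Fix $d\ge2$, $L\ge3$ and $\epsilon\in(0,1)$. Unless NP = RP, no polynomial-time planner has expected loss at most $K^{1-2/d-\epsilon}$ on all instances with large $K$ and $w_{n,k}\equiv1$.*

Rare optimization does not avoid this cost when the agents change. A *learner with updates* has $\mathrm{poly}(K)$ bits of memory. In each round, a randomized circuit of size $\mathrm{poly}(K)$ reads the memory and the current agents. It either outputs an assignment or requests an *update*, in which case that round may use unlimited computation.

**Theorem 4.3.** *Let $L$ and $d$ be as in Theorem 4.1, and suppose NP $\not\subseteq$ P/poly. For every learner with updates and infinitely many $K$, there is an instance with i.i.d. pools of agents on which either the expected number of updates exceeds $T/2$, or $\mathcal R(T)\ge cK^{1-\alpha/d}T$.*

## 5 Multiscale Rounding for Stochastic Matching

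We describe the method for general valuations, with $L\le K$.

**Relaxation.** A *list* is a multiset $S=(n_1,\dots,n_s)$ of $s\le L$ agents, so repeats are allowed. Arm $k$ values it at $f_k(S)$. Let $\#_n(S)$ be the multiplicity of $n$ in $S$. The configuration program is
$$\mathrm{LP}=\max_{y\ge0}\ \sum_{k,S}y_{k,S}f_k(S)\quad\text{subject to}\quad\sum_Sy_{k,S}=1\ \ \forall k,\qquad\sum_{k,S}y_{k,S}\,\#_n(S)\le1\ \ \forall n.\tag{2}$$
Write $\mathrm{val}(y)$ for its objective. Every assignment gives a feasible solution.

**Smoothness.** A list of length $s\ge1$ has weight $\omega=2^{-\lfloor\log_2s\rfloor}$. Thus $1\le s\omega<2$, and there are $J$ possible weights.

Call $f_k$ *$A$-smooth at* $S=(n_1,\dots,n_s)$ if there are slopes $g_1,\dots,g_s$ in the unit ball such that, for every $I\subseteq[s]$ and all agents $(m_i)_{i\in I}$,
$$f_k\big((m_i)_{i\in I}\big)\ge f_k(S)+A\omega\Big[\sum_{i\in I}\Big(g_i^\top(x_{m_i}-x_{n_i})-\|x_{m_i}-x_{n_i}\|^\alpha\Big)-(s-|I|)\Big].\tag{3}$$
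This bounds the effect of replacing some entries and deleting the others.

**Slots and Cells.** Given a feasible $y$, a *slot* is a triple $a=(k,S,i)$ with $y_{k,S}>0$ and $i\in[s]$. It has a mass $y_a=y_{k,S}$, an agent $n_a$ with feature $x_a$, a slope $g_a$ and a weight $\omega_a$. We place it at the point
$$z_a=\tfrac14\big(3x_a+g_a/\lambda\big),\qquad\text{where }\lambda=h^{\alpha-2}\ge1.$$
This point lies in the unit ball.

Let $\ell^*=\lceil\log_2(1/h)\rceil$. Appendix A.4 constructs successively finer partitions $\mathcal Q_0,\dots,\mathcal Q_{\ell^*}$ of the slots into *cells*. The slots in a cell of $\mathcal Q_\ell$ have equal weights, and their points $z_a$ are within $4\cdot2^{-\ell}$ of each other.

> **Algorithm 1: Multiscale Rounding**
>
> **Input:** a feasible $y$ and its slopes. Set $y'=y$.
>
> 1. For $\ell=\ell^*,\dots,0$, consider the polytope of vectors $y''\ge0$ supported within the support of $y'$ and satisfying
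> $$\sum_Sy''_{k,S}=1\ \ \forall k,\qquad\sum_{a\in Q}y''_a=\sum_{a\in Q}y_a\ \ \forall Q\in\mathcal Q_\ell.$$
> Replace $y'$ by a random vertex of this polytope whose mean is $y'$.
> 2. Draw one list for each arm from $y'$. Let $Y_a\in\{0,1\}$ indicate the slots of the drawn lists.
> 3. Visit the cells from finest to coarsest. In each, pair as much unpaired $Y$-mass as possible with unpaired $y$-mass. Let $\Pi_{ab}$ be the amount of $Y_a$ paired with $y_b$.
> 4. Draw a matching between slots and agents that contains $(a,n)$ with probability $\sum_{b:n_b=n}\Pi_{ab}$. Give each arm the agents matched to its slots.

**Why the Error Is Second Order.** Replacing an agent by one at distance $h$ can cost order $h$, which suggests a total loss of $K^{1-1/d}$. To do better, we apply the same replacements *in reverse* to the fractional solution. This cannot raise its value above LP.

Adding the forward and reverse estimates leaves only the products $(g_a-g_b)^\top(x_a-x_b)$ from the linear terms. These are bounded above by a multiple of $\|z_a-z_b\|^2$. Hence it suffices to group the slots in $d$ dimensions, although position and slope together have $2d$.

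**Theorem 5.1 (Rounding).** *Let $y$ be feasible for (2), with $\mathrm{val}(y)\ge\mathrm{LP}-\epsilon$. Suppose $f_k$ is $A$-smooth at every nonempty $S$ with $y_{k,S}>0$. Then Algorithm 1 runs in time polynomial in its input and returns an assignment with*
$$\mathbb E\sum_kf_k(S_k)\ge\mathrm{LP}-2\epsilon-CA\Gamma.$$

For MNL revenue, $A$ is an absolute constant, and (2) can be solved accurately for every $L$. We allow nonlinear utilities because the learner will need them.

**Theorem 5.2 (Planning).** *Let the features lie in the unit ball. Suppose that $u_{n,k}\in[-1,1]$ and $w_{n,k}\in[0,1]$ are $\alpha$-regular in $n$ for each $k$. Then a planner running in time $\mathrm{poly}(N,K,d)$ has expected loss at most $C\Gamma$.*

The loss does not depend on $N$. For $d=\alpha=2$, it is $O(\log(2L)\log(2K))$ for the entire market.

Theorem 5.1 also applies to multi-marginal transport. Take $m$ probability measures, each uniform on $K$ points of the unit ball in $\mathbb R^d$. The *Kantorovich value* is the least expected cost of a coupling. The *Monge value* restricts to couplings given by $m-1$ permutations.

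**Corollary 5.3 (Monge Ansatz).** *Fix $m$, $d$ and a $C^2$ cost function. The Monge value exceeds the Kantorovich value by $O(K^{-2/d})$ if $d\ge3$, and by $O(K^{-1}\log K)$ if $d=2$. For $d\ge3$, this order is attained with three marginals and quadratic cost.*

The proofs are in Appendices A.4–A.6.

## 6 Learning without an Oracle

**Estimation.** Conditioned on choosing either a designated agent or nobody, an arm follows a binary logistic model. For each arm $k$, we keep a record of such observations $(x,b)$, with $b\in\{0,1\}$. Let $\hat\theta_k$ maximize their logistic likelihood over the unit ball, and let $V_k=I+\sum xx^\top$.

**Confidence Bound Construction.** With $\beta=2+6\sqrt{d\log(1+T)+2\log(KT)}$, define
$$\mathcal C_k=\{\theta:\|\theta\|\le1,\ \|\theta-\hat\theta_k\|_{V_k}\le\beta\},\qquad\bar u_{n,k}=\max_{\theta\in\mathcal C_k}x_n^\top\theta.$$
The optimistic utility lies in $[-1,1]$ and satisfies (1), with the maximizing $\theta$ as its slope. This is the reason for making (1) one-sided.

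To *prune* a set or list, repeatedly delete an agent whose reward is below the current revenue. Each deletion increases the revenue.

> **Algorithm 2: Oracle-Free SMB.** In each round:
>
> 1. Run the planner of Theorem 5.2 on $(\bar u,w)$. Prune each set under $\bar u$, and offer the result.
> 2. For each nonempty $S_k$, designate an agent $n_k\in S_k$ that maximizes $\|x_n\|_{V_k^{-1}}$.
> 3. Record $(x_{n_k},1)$ if arm $k$ accepts $n_k$, and $(x_{n_k},0)$ if it declines. Otherwise record nothing.

**Theorem 6.1.** *Under Assumption 3.1, Algorithm 2 runs in polynomial time and satisfies*
$$\mathcal R(T)\le C\big(dK\sqrt T\log(2KT)+\Gamma T\big).$$

**Discussion of Tightness.** The first term is needed for statistical reasons, and the second for computational reasons.

**Proposition 6.2.** *For $K\ge2$ and any $L,d,T$, every learner has regret at least $cK\sqrt T$ on some instance with fixed agents that satisfies Assumption 3.1.*

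**Corollary 6.3.** *Fix $d\ge3$ and $L\ge2$. Let $T=T(K)$ be polynomially bounded and computable in polynomial time. Unless NP = RP, the optimal worst-case regret of polynomial-time learners is*
$$\tilde\Theta\big(K\sqrt T\big)+\Theta\big(K^{1-\alpha/d}T\big),$$
*with the lower bound holding for infinitely many $K$. This is true for both fixed and changing agents.*

The proofs are in Appendices A.7 and A.8.

**Remark 6.4 (When Exact Optimization Matters).** Up to logarithms, a polynomial-time learner is minimax optimal precisely for horizons $T\lesssim K^{2\alpha/d}$. Beyond that point, hard optimization is needed to keep the statistical rate. With fixed agents, rare updates remove the linear term (Kim and Oh, 2025). With changing agents they do not, by Theorem 4.3.

## 7 Conclusion

The cost of NP-hardness in stochastic matching is governed by the dimension of the agents. For smooth rewards and $d\ge3$, it is $\Theta(K^{-2/d})$ per arm and round, and an optimistic learner attains this rate. **Limitations.** The factor $\log K$ at $d=2$ and the logarithmic dependence on $L$ may be removable. We have not optimized the factor $d$ in the statistical term. The running time is a large polynomial, and we make no claim about practical performance.

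## A Appendix

### A.1 Proof of Theorem 4.1

An instance of three-dimensional matching has disjoint sets $X_1,X_2,X_3$ of size $q$, and $K$ triples in $X_1\times X_2\times X_3$. Petrank (1994) proved that the following is NP-hard for some constants $b_0$ and $\gamma>0$. Given that every element lies in between 1 and $b_0$ triples, distinguish *yes-instances*, which have $q$ disjoint triples, from *no-instances*, which have at most $(1-\gamma)q$. Note that $q\le K\le b_0q$.

**Construction.** Create one arm per triple, with $\theta_k=0$. Create a *light* agent for each element of $X_2\cup X_3$. For each $a\in X_1$ lying in $t_a$ triples, create $t_a-1$ *heavy* agents. Thus $N=K+q\le2K$. An arm *likes* the light agents of its last two elements and the heavy agents of its first.

Let $\delta=(4K)^{-1/d}$. Choose $2K$ points $p_n$ in the unit ball with pairwise distances at least $\delta$. Rejection sampling finds them, since $2K$ balls of radius $\delta$ cover at most half of the volume. Put $x_n=p_n/4\pm\frac34e_1$, with the plus sign for heavy agents.

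Let $\eta=(\delta/4)^\alpha$, so that $K^{-\alpha/d}/64\le\eta\le1/4$. The base reward is $1/2$ for a heavy agent and $3/8$ for a light one. Set $w_{n,k}$ to the base reward if $k$ likes $n$, and to the base reward minus $\eta$ otherwise.

Agents of the same type are at distance at least $\delta/4$, and agents of different types are at distance at least 1. Hence (1) holds with zero slopes.

**Prices.** Price heavy agents at $4/40$ and light agents at $2/40$. With base rewards, a set of $i$ heavy and $j$ light agents has revenue minus price equal to
$$\frac1{40}\Big[\frac{20i+15j}{1+i+j}-4i-2j\Big].$$
The bracket takes the following values.

| $(i,j)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(2,0)$ | $(1,1)$ | $(0,2)$ |
|---|---|---|---|---|---|---|
| value | $0$ | $6$ | $11/2$ | $16/3$ | $17/3$ | $6$ |

For $s=i+j\ge3$, it is at most $15s/(s+1)-2s\le21/4$.

Call an arm *happy* if its set is a single liked heavy agent or its two liked light agents. A happy arm has revenue minus price equal to $6/40$. Any other arm falls short of this by at least $\min\{1/120,\eta/3\}\ge\eta/30$. Let $U$ be $6K/40$ plus the total price of all agents. Then
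$$\sum_kR_k(S_k)\le U-\frac{\eta}{30}\cdot\#\{\text{unhappy arms}\}.\tag{4}$$

**Decoding.** In a yes-instance, give the $q$ disjoint triples their light agents, and give every other arm a liked heavy agent. All arms are happy and all agents are used, so $\mathrm{OPT}=U$.

Call an assignment *successful* if fewer than $\gamma q$ arms are unhappy. If all $t_a$ arms containing $a\in X_1$ are happy, one of them holds its light agents, because only $t_a-1$ heavy agents are liked by them. Choosing one such arm for each such $a$ gives disjoint triples. A successful assignment therefore yields more than $(1-\gamma)q$ disjoint triples, and cannot exist in a no-instance.

In a yes-instance, (4) shows that an unsuccessful assignment has loss at least $\gamma q\eta/30$. For a small absolute constant $c$,
$$\gamma q\eta/30\ge4cK^{1-\alpha/d}.\tag{5}$$
By Markov's inequality, a planner with expected loss at most $cK^{1-\alpha/d}$ is successful with probability at least $3/4$. This gives NP = RP. ∎

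### A.2 Proof of Theorem 4.2

**An identity.** With unit rewards, $R_k=\nu_k/(1+\nu_k)$, where $\nu_k=\sum_{n\in S_k}v_{n,k}$. Fix any targets $\nu_k^0>0$, and put $\mu_k=(1+\nu_k^0)^{-2}$ and $\pi_n=\max_k\mu_kv_{n,k}$. Direct calculation gives
$$\frac{\nu_k}{1+\nu_k}=\frac{\nu_k^0}{1+\nu_k^0}+\mu_k(\nu_k-\nu_k^0)-\frac{\mu_k(\nu_k-\nu_k^0)^2}{1+\nu_k}.$$
Summing over $k$, we obtain a number $U$, independent of the assignment, such that
$$U-\sum_kR_k(S_k)=\sum_k\frac{\mu_k(\nu_k-\nu_k^0)^2}{1+\nu_k}+\sum_n\big(\pi_n-\mu_{k(n)}v_{n,k(n)}\big).\tag{6}$$
Here $k(n)$ is the arm holding $n$, and an unassigned agent contributes $\pi_n$. All terms are nonnegative. Each arm's term increases as $\nu_k$ moves away from $\nu^0_k$.

We will place many copies of one hard instance so that they do not interact. Constants in the rest of this proof may depend on $d$.

**A convex potential.** Let $\Phi(g)=\log\big((4e^{g/2}-1)/3\big)$. Let $F$ solve
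$$tF'(t)=\Phi(F(t)),\qquad F(1/2)=-1/10,$$
near $t=1/2$. At that point $-1/4<F'<0$ and $\Phi'(F)<1$, so $tF''=(\Phi'(F)-1)F'>0$.

Write $\theta=(t,\theta')\in\mathbb R\times\mathbb R^{d-1}$, and define $G(\theta)=F(t-\|\theta'\|^2/t)$. The argument of $F$ is homogeneous of degree one, so $\theta^\top\nabla G=\Phi(G)$. Equivalently,
$$\big(1+3e^{\theta^\top\nabla G(\theta)}\big)^2=16e^{G(\theta)}.\tag{7}$$

At $e_1/2$, the Hessian of $G$ is $\mathrm{diag}(F'',-4F',\dots,-4F')$, which is positive definite. Hence there are a ball $\Theta$ around $e_1/2$ and a constant $c_0\in(0,1)$ such that, on $\Theta$,
$$\nabla^2G\succeq2c_0I,\qquad\|\nabla G\|\le\tfrac12,\qquad\tfrac14\le\|\theta\|\le1.$$

**Construction.** In 3-Partition, we are given integers $a_1,\dots,a_{3m}\in(B/4,B/2)$ with sum $mB$, and must split them into triples of sum $B$. This is NP-complete even for $B\le\mathrm{poly}(m)$ (Garey and Johnson, 1979).

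Let $P=\lceil(mB^2)^{2/\epsilon}\rceil$. Choose grid points $\vartheta_1,\dots,\vartheta_P\in\Theta$ with pairwise distances at least $\tau=cP^{-1/d}\le1$. Put $\eta=c_0\tau/2$ and $b_i=a_i/B-1/3$, so that $|b_i|\le1/6$.

Group $p$ has $m$ arms with parameter $\vartheta_p$, and $3m$ agents with features
$$x_{p,i}=\nabla G(\vartheta_p)+\log(1+\eta b_i)\,\frac{\vartheta_p}{\|\vartheta_p\|^2}.$$
The second summand has norm at most $\eta\le1/2$, so the features lie in the unit ball. There are $K=Pm$ arms.

Give the arms of group $p$ the target $\nu_p^0=3e^{\vartheta_p^\top\nabla G(\vartheta_p)}\in[3/e,3e]$. By (7), $\mu_p=e^{-G(\vartheta_p)}/16$.

**Analysis.** Let $x$ be an agent of group $p$, let $p'\ne p$, and put $\Delta=\vartheta_{p'}-\vartheta_p$. Then
$$\log\frac{\mu_pe^{x^\top\vartheta_p}}{\mu_{p'}e^{x^\top\vartheta_{p'}}}=G(\vartheta_{p'})-G(\vartheta_p)-x^\top\Delta\ge c_0\|\Delta\|^2-\eta\|\Delta\|\ge\frac{c_0\tau^2}2.$$
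So an agent contributes zero to (6) in its own group, and at least $c\tau^2$ in any other.

If an arm holds only a set $I$ of agents from its own group, then
$$\nu_k-\nu_p^0=\frac{\nu_p^0}3\Big(|I|-3+\eta\sum_{i\in I}b_i\Big).$$
The bracket vanishes if $I$ is a triple of sum $B$. For any other triple, its absolute value is at least $\eta/B$. If $|I|\ne3$, its absolute value is at least $1/2$.

Suppose a 3-partition exists. Using it in every group makes (6) zero, so $\mathrm{OPT}=U$. Now take an assignment in which no group displays a 3-partition of its own agents. Every group then has an arm that holds a foreign agent or has a term of at least $c\tau^2/B^2$. The loss is therefore at least
$$\frac{cP\tau^2}{B^2}\ge\frac{c'K^{1-2/d}}{mB^2}\ge c'K^{1-2/d-\epsilon/2}.$$
For large $m$, Markov's inequality shows that the assumed planner reveals a 3-partition with probability at least $1/2$.

It suffices to compute all vectors to accuracy $K^{-3}$, which changes total revenues by $O(K^{-2})$. Euler's method gives $F$ and $F'$ to that accuracy in polynomial time. Hence NP = RP. ∎

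### A.3 Proof of Theorem 4.3

Use the construction of Appendix A.1, fixing one set of points $p_n$ for each $K$. Fixing the learner's round, memory and random bits gives a deterministic circuit of size at most some polynomial $s(K)$.

Suppose that, for all large $K$, every nonempty set of yes-instances with $K$ triples admits a circuit of size $s(K)$ that is successful on more than a quarter of the set. There are $2^{O(K\log K)}$ instances. Choosing circuits greedily therefore covers all yes-instances with $O(K\log K)$ circuits. Running them all and checking for success solves Petrank's problem, so NP $\subseteq$ P/poly.

Hence, for infinitely many $K$, there is a nonempty set $\mathcal U$ of yes-instances on which every such circuit is successful with frequency at most $1/4$. Draw each round's instance independently and uniformly from $\mathcal U$.

The current instance is independent of the memory. So each round has probability at most $1/4$ of being successful without an update. If the expected number of updates is at most $T/2$, the expected number of unsuccessful rounds is at least $T/4$. Now apply (5). ∎

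### A.4 Proof of Theorem 5.1

**Step 1: Cells.** Treat each weight separately. For each $\ell$, greedily choose a maximal $2^{-\ell}$-separated set of centers among the points $z_a$. By comparing volumes, it has at most $(1+2^{\ell+1})^d\le2^{(\ell+2)d}$ elements.

Attach each slot to a center of level $\ell^*$ within distance $2^{-\ell^*}$. Attach each center of level $\ell+1$ to a center of level $\ell$ within distance $2^{-\ell}$. A cell consists of the slots descending from one center. The partitions are nested, the cells of $\mathcal Q_\ell$ have diameter at most $4\cdot2^{-\ell}$, and
$$|\mathcal Q_\ell|\le J2^{(\ell+2)d}.$$

**Step 2: Discrepancy.** By nesting, $y'$ belongs to the polytope at each stage of line 1. To find the random vertex, take a line through the current point within its minimal face. Move to one of the two boundary points, with the probabilities that preserve the mean, and repeat. Each move lowers the dimension of the face, so this takes polynomial time. All steps preserve means, so $\mathbb EY_a=y_a$.

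The vertex chosen at level $\ell$ has at most $K+|\mathcal Q_\ell|$ positive coordinates, and every arm has at least one. Thus at most $\min\{K,|\mathcal Q_\ell|\}$ arms still have more than one list. Only these arms can change later, and the slots of any list have total weight below 2. Therefore, in every outcome,
$$D_\ell:=\sum_{Q\in\mathcal Q_\ell}\Big|\sum_{a\in Q}\omega_a(Y_a-y_a)\Big|\le4\min\{K,\,J2^{(\ell+2)d}\}.\tag{8}$$

**Step 3: Transport cost.** Line 3 pairs only slots of equal weight, and it ensures
$$\sum_b\Pi_{ab}\le Y_a,\qquad\sum_a\Pi_{ab}\le y_b.\tag{9}$$

After level $\ell$ is processed, the total weighted unpaired mass on both sides is exactly $D_\ell$. So the weighted mass paired at a level $\ell<\ell^*$ is at most $D_{\ell+1}$. At level $\ell^*$ it is at most $2K$. The diameter bounds give
$$W:=D_0+\sum_{a,b}\omega_a\Pi_{ab}\|z_a-z_b\|^2\le32Kh^2+64\sum_{\ell=0}^{\ell^*}4^{-\ell}D_\ell.$$

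Put $t_\ell=2^{\ell+2}h$. Since $J=Kh^d$, inequality (8) gives
$$4^{-\ell}D_\ell\le64Kh^2\min\{t_\ell^{-2},\,t_\ell^{d-2}\}.$$
For $d\ge3$, the minima sum to at most 4, by two geometric series. For $d=2$, they sum to at most $\ell^*+1\le2\log_2(2K)$. As $\lambda h^2=h^\alpha$, we obtain
$$\lambda W\le C\Gamma.\tag{10}$$

**Step 4: The forward estimate.** By (9) and the constraints of (2), the probabilities in line 4 sum to at most one for each slot and for each agent. By the Birkhoff–von Neumann theorem, a matching with these marginals can be sampled in polynomial time. The output is an assignment.

Let $P_{ab}=\mathbb E\Pi_{ab}$. Apply (3) to each drawn list, deleting its unmatched slots, and take expectations:
$$\mathbb E\sum_kf_k(S_k)\ge\mathrm{val}(y)+A\sum_{a,b}\omega_aP_{ab}\big[g_a^\top(x_b-x_a)-\|x_a-x_b\|^\alpha\big]-A\sum_a\omega_a\Big(y_a-\sum_bP_{ab}\Big).\tag{11}$$

**Step 5: The reverse estimate.** Define another fractional solution as follows. Each arm draws a list from $y$. Independently in each slot $b$ of that list, it substitutes agent $n_a$ with probability $P_{ab}/y_b$, for each $a$. It deletes the slot with the remaining probability. These probabilities are valid by (9).

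The expected total multiplicity of agent $n$ is
$$\sum_{a:n_a=n}\sum_bP_{ab}\le\sum_{a:n_a=n}\mathbb EY_a=\sum_{a:n_a=n}y_a\le1.$$
Lists may contain repeats, so this solution is feasible for (2). Applying (3) again gives
$$\mathrm{LP}\ge\mathrm{val}(y)+A\sum_{a,b}\omega_bP_{ab}\big[g_b^\top(x_a-x_b)-\|x_a-x_b\|^\alpha\big]-A\sum_b\omega_b\Big(y_b-\sum_aP_{ab}\Big).\tag{12}$$

**Step 6: Cancellation.** Write $\Delta x=x_a-x_b$ and $\Delta g=g_a-g_b$. Recall that $\omega_a=\omega_b$ whenever $P_{ab}>0$. The last sums in (11) and (12) add up to $\mathbb ED_0$. Therefore
$$\mathbb E\sum_kf_k(S_k)+\mathrm{LP}\ge2\,\mathrm{val}(y)-A\sum_{a,b}\omega_aP_{ab}\big[\Delta g^\top\Delta x+2\|\Delta x\|^\alpha\big]-A\,\mathbb ED_0.$$

For $\delta\ge0$ we have $\delta^\alpha\le h^\alpha+\lambda\delta^2$, as one sees by comparing $\delta$ with $h$. Also $p^\top q\le\|p+q\|^2/4$ for all vectors $p,q$. Hence
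$$\Delta g^\top\Delta x+2\|\Delta x\|^\alpha\le2h^\alpha+\lambda\Big(\frac{\Delta g}\lambda+2\Delta x\Big)^{\!\top}\Delta x\le2h^\alpha+4\lambda\|z_a-z_b\|^2.$$

Since $\sum_{a,b}\omega_aP_{ab}\le2K$ and $\lambda\ge1$, we conclude that
$$\mathbb E\sum_kf_k(S_k)\ge2\,\mathrm{val}(y)-\mathrm{LP}-4AKh^\alpha-4A\lambda\,\mathbb EW.$$
The theorem follows from (10). ∎

### A.5 Proof of Theorem 5.2

Extend $R_k$ to lists by counting multiplicities, and drop the index $k$ where possible. Write $Z(S)=1+\sum_{n\in S}v_n$, so that $Z(S)\ge|S|/e$. For every list $S$ and number $\rho$,
$$Z(S)\,(R(S)-\rho)=\sum_{n\in S}v_n(w_n-\rho)-\rho.\tag{13}$$

**Lemma A.1.** *The revenue is $2200$-smooth at every nonempty pruned list, with slopes computable in polynomial time.*

*Proof.* Let $S=(n_1,\dots,n_s)$ be pruned. Put $\rho=R(S)$ and $\psi(m)=v_m(w_m-\rho)$.

Fix $n\in S$ and any agent $m$, and let $\delta=\|x_m-x_n\|\le2$. Applying (1) in both directions shows that $|u_m-u_n|$ and $|w_m-w_n|$ are at most $3\delta$. Hence $|v_m-v_n|\le3e\delta$ and $|\psi(m)-\psi(n)|\le6e\delta$.

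Expand
$$\psi(m)-\psi(n)=(v_m-v_n)(w_n-\rho)+v_n(w_m-w_n)+(v_m-v_n)(w_m-w_n).$$
Pruning gives $0\le w_n-\rho\le1$, and convexity gives $v_m-v_n\ge v_n(u_m-u_n)$. Using (1) and $\delta^2\le2\delta^\alpha$, we get
$$\psi(m)-\psi(n)\ge G_n^\top(x_m-x_n)-20e\,\delta^\alpha,\qquad G_n=v_n\big((w_n-\rho)\zeta_n^u+\zeta_n^w\big).$$
Here $\zeta^u_n$ and $\zeta^w_n$ are the slopes of $u$ and $w$, so $\|G_n\|\le2e$.

Now let $S'=(m_1,\dots,m_s)$ and $\delta_i=\|x_{m_i}-x_{n_i}\|$. Applying (13) to both $S$ and $S'$ gives
$$R(S')-\rho=\frac1{Z(S')}\sum_i\big(\psi(m_i)-\psi(n_i)\big).$$
We have $|1/Z(S')-1/Z(S)|\le3e^3s^{-2}\sum_i\delta_i$. By Cauchy–Schwarz, replacing $Z(S')$ by $Z(S)$ changes the right side by at most
$$18e^4s^{-2}\Big(\sum_i\delta_i\Big)^2\le36e^4s^{-1}\sum_i\delta_i^\alpha.$$
Therefore
$$R(S')\ge\rho+\sum_i\frac{G_{n_i}^\top(x_{m_i}-x_{n_i})}{Z(S)}-\frac{20e^2+36e^4}s\sum_i\delta_i^\alpha.$$
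Since $\omega\ge1/s$, this proves (3) for $I=[s]$, with $A=2200$ and $g_i=G_{n_i}/(A\omega Z(S))$. These slopes have norm at most $2e^2/A<1$.

For general $I$, set $m_i=n_i$ outside $I$ and then delete those entries. Each has choice probability at most $e^2/s$, and deleting them only raises the other probabilities. The revenue falls by at most $e^2(s-|I|)/s$. ∎

**Reducing to $L\le K$.** The sets of an optimal assignment are already pruned. If one has revenue $\rho$ and more than $K$ agents, keep any $K$ of them. Their rewards are at least $\rho$, and the arm declines with probability at most $e/K$. So replacing $L$ by $\min\{L,K\}$ lowers OPT by at most $e$.

**Solving the relaxation.** Round $v_{n,k}$ up and $v_{n,k}w_{n,k}$ down to multiples of $1/(6K)$. Since $Z(S)\ge|S|/e$, this lowers each revenue by at most $2e/(6K)<1/K$.

For each arm, form a directed acyclic graph. Its nodes record the length of a list and its two rounded sums, so there are $O(L^3K^2)$ nodes. An edge labeled $n$ appends agent $n$. Every node also has an exit edge, whose profit is the rounded revenue.

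Send one unit of flow from the empty list in each graph, with total flow at most one over all edges labeled $n$, for each $n$. Maximizing the profit is a linear program of polynomial size. Path decomposition turns its solution into a feasible $y$ with polynomial support and $\mathrm{val}(y)\ge\mathrm{LP}-1$.

Prune every list in the support. This preserves feasibility and does not lower the value. Lemma A.1 and Theorem 5.1 now give expected loss at most $e+2+C\Gamma$. As $\Gamma\ge1$, the proof is complete. ∎

### A.6 Proof of Corollary 5.3

**Upper bound.** Rescale the cost to take values in $[0,1]$, and assume $K\ge m$. The points of the first marginal are the arms, and the other points are the agents. To define features, shrink and translate the $m-1$ copies of the unit ball into disjoint closed balls inside it.

Set $L=m-1$ and $\alpha=2$. Let $f_k(S)$ be one minus the cost if $S$ has exactly one point from each remaining marginal. Otherwise let $f_k(S)=0$.

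At a list of the second kind, (3) holds with zero slopes. At a list of the first kind, let $A\omega g_i$ be the partial gradients of $f_k$. If nothing is deleted and every replacement stays in its ball, Taylor's theorem gives (3) for a large constant $A$. Otherwise some entry is deleted or moves by at least a fixed distance. For large $A$ the right side of (3) is then negative, so (3) holds again.

Any coupling, multiplied by $K$, is feasible for (2). Any assignment can be turned into a Monge plan without lowering its value, by keeping its complete lists and grouping the remaining points arbitrarily. Theorem 5.1, applied to an optimal $y$, therefore bounds the gap by $O(\Gamma/K)$.

**Lower bound.** Take the cost $\sum_{i<j}\|x_i-x_j\|^2$. Emami and Pass (2024) give three marginals, each uniform on three points in the plane, whose Monge value is strictly larger than their Kantorovich value.

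For $K$ divisible by 3, place $K/3$ scaled copies of their example in the unit ball. Let the distances between copies be at least $\tau=\Theta(K^{-1/d})$, and let each copy have diameter $\tau/10$.

Matching a copy internally costs at most $9\tau^2/100$ in total. A triple that meets more than one copy costs at least $2\tau^2$, and it meets at most three copies. Hence every Monge plan costs at least the sum of the copies' own Monge optima. On the other hand, the copies' Kantorovich plans combine into a feasible coupling. The gap is therefore $\Omega(\tau^2)=\Omega(K^{-2/d})$. ∎

### A.7 Proof of Theorem 6.1

**Confidence sets.** Fix an arm, and let $\sigma(u)=e^u/(1+e^u)$. Condition on the past, the offered set, and the event that a pair $(x,b)$ is recorded. Then $b$ is Bernoulli with mean $\sigma(x^\top\theta_k)$.

Let $\xi=\sum(b-\sigma(x^\top\theta_k))x$, summed over the record. The noise is conditionally $1/2$-sub-Gaussian. The self-normalized bound of Abbasi-Yadkori et al. (2011, Theorem 1) states that, with probability at least $1-1/(KT)$, at all times
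$$\|\xi\|_{V_k^{-1}}^2\le\tfrac14\big(\log\det V_k+2\log(KT)\big).$$
Moreover, $\log\det V_k\le d\log(1+T)$.

The negative log-likelihood has gradient $-\xi$ at $\theta_k$. On the unit ball its Hessian is at least $(V_k-I)/6$, since $\sigma'\ge1/6$ on $[-1,1]$. With $\Delta=\hat\theta_k-\theta_k$, optimality of $\hat\theta_k$ gives
$$0\ge-\xi^\top\Delta+\tfrac1{12}\big(\|\Delta\|_{V_k}^2-4\big).$$
Hence $\|\Delta\|_{V_k}\le2+12\|\xi\|_{V_k^{-1}}\le\beta$.

By a union bound, rounds that begin with some $\theta_k\notin\mathcal C_k$ contribute at most $K$ to the regret. Consider any other round. Bars denote quantities computed from $\bar u$.

**Optimism.** Each optimal set $S_k^*$ is pruned, and $\bar v\ge v$. Applying (13) with $\rho=R_k(S_k^*)$ shows that $\bar R_k(S_k^*)\ge R_k(S_k^*)$. Theorem 5.2 then gives, conditionally on the past and the current agents,
$$\mathbb E\sum_k\bar R_k(S_k)\ge\mathrm{OPT}-C\Gamma.$$

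**Estimation error.** Let $S_k$ be nonempty. Put $\rho=\bar R_k(S_k)$, and let $p_0=1/Z(S_k)$ be the true probability of declining. By pruning and (13), the numbers $\bar v_n(w_n-\rho)$ are nonnegative and sum to $\rho\le1$.

Using (13) again, together with $\bar v_n-v_n\le\bar v_n(\bar u_n-u_n)$, we get
$$\bar R_k(S_k)-R_k(S_k)=p_0\sum_{n\in S_k}(\bar v_n-v_n)(w_n-\rho)\le p_0\max_{n\in S_k}(\bar u_n-u_n)\le2\beta p_0\|x_{n_k}\|_{V_k^{-1}}.$$

A pair is recorded with probability at least $p_0$. So the expected sum of these errors over all rounds is at most $2\beta\,\mathbb E\sum\|x\|_{V_k^{-1}}$. Here the sum runs over recorded pairs, with $V_k$ taken just before recording. The usual determinant argument gives
$$\sum\|x\|^2_{V_k^{-1}}\le2\sum\log\big(1+\|x\|^2_{V_k^{-1}}\big)\le2d\log(1+T).$$
Applying Cauchy–Schwarz and summing over the arms yields
$$\mathcal R(T)\le C\Gamma T+2\beta K\sqrt{2dT\log(1+T)}+K.\qquad∎$$

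### A.8 Proofs of Proposition 6.2 and Corollary 6.3

Assume $K$ is even; otherwise give one arm zero rewards and ignore it. Use unit rewards, with $K/2$ agents at $e_1$ and $K/2$ at $-e_1$. Let $\epsilon=1/(10\sqrt T)$. Pair up the arms. In each pair, independently and in random order, assign the parameters $\epsilon e_1$ and $-\epsilon e_1$.

Call an arm *correct* if its set is a single agent of its own sign. Apply (6) with $\nu_k^0=e^\epsilon$. Making every arm correct makes all terms zero, so $\mathrm{OPT}=U$. An incorrect arm either holds an agent of the wrong sign, or holds $j\ne1$ agents of its own sign. In both cases it accounts for at least $c\epsilon$ in (6).

Swapping the parameters in one pair changes each choice probability of its two arms by a factor in $[e^{-4\epsilon},e^{4\epsilon}]$. The Kullback–Leibler divergence between the two laws of the history is therefore at most $2T(e^{4\epsilon}-1)^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

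No set is correct for both signs. So in each round, each arm is incorrect with probability at least $1/4$. The expected regret is at least $c\epsilon KT/4$, which proves Proposition 6.2.

For Corollary 6.3, the upper bound is Theorem 6.1. For the lower bound, any polynomial-time learner gives a polynomial-time planner: simulate it on fixed agents, and return the assignment of a uniformly random round. This planner has expected loss $\mathcal R(T)/T$. Theorem 4.1 therefore forces regret $cK^{1-\alpha/d}T$ for infinitely many $K$, and Proposition 6.2 forces regret $cK\sqrt T$. The larger of these two bounds is at least half of their sum. ∎
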